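# The number of preference types behind an identification set in the mixed logit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed logit model, every counterfactual choice probability compatible with $\tilde L$ observed moments is generated by a preference distribution with at most $\tilde L+2$ atoms. Scheid et al. (2026) build a membership criterion for the identified set on this bound. We study how far the bound can be lowered with $J\to\infty$ alternatives, unrestricted utilities, one choice per individual, and a design containing every choice set except the counterfactual one. Counting parameters suggests that about $\tilde L/J$ atoms should suffice. We prove that the worst-case number needed to match the moments exactly is $(c_\star+o(1))\tilde L$, for a constant $0.6066<c_\star\le 3/4$. The lower bound holds on an open set of data and for every value in the identified set. Moreover, all but a vanishing fraction, by volume, of random utility models require at least of order $\tilde L/\sqrt J$ atoms. When a fixed positive share of the population is indifferent among all alternatives, this order is the worst case up to a factor $\log J$. As a consequence, the hypotheses of the known local convergence theorem for the associated EM algorithm fail for all but a vanishing fraction of random utility models, whatever the candidate value and the number of atoms.

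## 1 Introduction

A mixed multinomial logit (MNL) model describes a population through a distribution of preference types, each of which chooses according to an MNL model. With a rich enough set of types, such mixtures approximate any random utility model (McFadden and Train, 2000). Computation usually replaces the distribution by finitely many atoms. This step matters when the object of interest is an identified set, because too few atoms can exclude counterfactual values that are compatible with the data.

Scheid, Wan, Aridor, Kallus and Bibaut (2026) give a number of atoms that is always safe. If the observed choice probabilities impose $\tilde L$ nonredundant restrictions, then $\tilde L+2$ atoms reach every value in the identified set. They use this fact to define a Kullback–Leibler membership criterion, and they prove local convergence of an expectation-maximization (EM) algorithm that evaluates it.

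The bound comes from Carathéodory's theorem and uses only the weights of the atoms. With $J$ alternatives and unrestricted utilities, each atom also has $J-1$ utility parameters. One may therefore hope to divide the bound by $J$. We show that the curvature condition in the EM convergence theorem in fact requires such a reduction.

We consider the design in which every choice set but the counterfactual one is observed, so that $\tilde L\sim J2^{J-1}$. Our first result is that the best replacement for $\tilde L+2$ is $(c_\star+o(1))\tilde L$, where
$$
0.6066<\sum_{i\ge1}\frac1{2^i(2^i-1)}\le c_\star\le\frac34 .
$$
Asymptotically, a quarter of the atoms can always be saved, and two fifths cannot.

The data attaining this bound are specially constructed. Our second result shows that parameter counting also fails for typical data. A random utility model drawn uniformly requires at least of order $\tilde L/\sqrt J$ atoms with probability tending to one. The same holds after adding a fixed share of indifferent individuals. For every population containing such a share, we prove an upper bound of order $\tilde L\log J/\sqrt J$.

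The proofs view choice probabilities as a flow on the lattice of subsets of alternatives. For the worst case, we give the layers of the lattice widely separated scales, ordered by the largest power of two dividing the layer index. This confines most types to short intervals, on which they have few parameters. For the typical case, we show that only about $\sqrt J$ of the parameters of a type can shape the fine structure of the flow in the middle layers.

All results concern exact representation of population probabilities. We do not determine $c_\star$, and we do not prove a matching upper bound for typical data without indifferent individuals.

### Related literature

**Representation by logit mixtures.** Support bounds of Carathéodory type are classical for mixtures (Lindsay, 1983). Saito (2018) characterizes mixed logit choice probabilities. Chang, Narita and Saito (2026) show that they approximate every random utility model exactly when the characteristics are affinely independent, which is the case studied here. Chierichetti, Kumar and Tomkins (2021) show that, at fixed accuracy, the number of logit components needed for approximation is $J$ up to logarithmic factors. For exact representation in our design, the bounds we know of are the parameter count and the Carathéodory bound, which differ by a factor of order $J$.

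**Carathéodory numbers.** With signed weights, the maximal number of components is at most twice the smallest number that covers an open set (Blekherman and Teitler, 2015). Nonnegative weights behave differently. Montúfar (2013) obtains lower bounds for exponential families from the supports of limiting components, and di Dio and Kummer (2021) obtain them for polynomial moments from zero sets. We also argue from the boundary of the model. The direct analogue of these arguments uses subgraphs of the hypercube without four-cycles, which support only deterministic types. Such subgraphs have asymptotic edge density at most $0.60318$ (Baber, 2012), so our constant is beyond their reach.

**Random utility and flows.** The flow representation is due to Fiorini (2004), building on Block and Marschak (1960) and Falmagne (1978). We also borrow Maurey's sampling argument (Pisier, 1981) and the idea of decomposing a flow by successive halving of path weights (see Cáceres et al., 2024).

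### Notation

We write $[J]=\{1,\dots,J\}$ and $U^c=[J]\setminus U$. The relation $x\asymp y$ means that $x/y$ lies between two positive absolute constants. Asymptotic statements are for $J\to\infty$, uniformly in the counterfactual choice set. Logarithms are natural.

## 2 Setting

**Preferences and choice kernel.** A preference type is a utility vector $\beta\in\mathbb R^J$, taken modulo constants, so the preference set is $\mathbb R^{J-1}$. For a choice set $a\subseteq[J]$, an alternative $j\in a$ and a preference distribution $Q$, let
$$
s(\beta,a,j)=\frac{\exp(\beta_j)}{\sum_{i\in a}\exp(\beta_i)},\qquad \rho_Q(a,j)=\int s(\beta,a,j)\,dQ(\beta).
$$
This is the mixed MNL kernel of Scheid et al. (2026) with one choice per individual and affinely independent features in dimension $J-1$. The type $\beta=0$ is indifferent among all alternatives and has choice probabilities $\bar\rho(a,j)=1/|a|$. The *random utility polytope* is the set of arrays $\rho(a,j)$ generated by distributions over rankings of $[J]$.

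**Design and target.** Fix $a^\star\subseteq[J]$ with $|a^\star|\ge2$, and $y^\star\in a^\star$. The target is $\rho_Q(a^\star,y^\star)$. In the *complete design*, every nonempty choice set other than $a^\star$ is observed. Dropping one alternative from each observed set leaves a vector $b(Q)$ of
$$
\tilde L=J2^{J-1}-2^J+2-|a^\star|
$$
nonredundant moments (see Appendix A). A vector $b$ is *realizable* if $b=b(Q)$ for some $Q$. Its identified set is
$$
\Psi(b)=\{\rho_Q(a^\star,y^\star):b(Q)=b\}.
$$

**Definition 1 (Support size).** For $\psi\in\Psi(b)$, let $K(b,\psi)$ be the least number of atoms of a distribution $Q$ with $b(Q)=b$ and $\rho_Q(a^\star,y^\star)=\psi$.

These definitions apply to any design, and Scheid et al. (2026, Section 5) prove that $K(b,\psi)\le\tilde L+2$. By the Fenchel–Bunt theorem (Bunt, 1934), each point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of $n$ of its points. Hence $\tilde L+1$ atoms suffice for our kernel. No smaller bound holds for all designs, as a small design shows.

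**Example 1 (Adjacent pairs).** Let $J\ge3$. Observe only the sets $\{j,j+1\}$ for $j<J$, with $j$ chosen with probability $1/J$. Let the target be the probability of choosing $J$ from $\{1,J\}$. Then $\tilde L=J-1$, the identified set contains $(1/J,1)$, and $K(b,\psi)=\tilde L+1$ for all $\psi>1/J$ close enough to $1/J$.

The example is verified in Appendix A. All other results are for the complete design.

## 3 Worst-case support size

**Theorem 1.** *There is a constant $c_\star$ satisfying*
$$
\sum_{i\ge1}\frac1{2^i(2^i-1)}\le c_\star\le\frac34
$$
*such that the following hold as $J\to\infty$.*

1. *For every realizable $b$ and every $\psi\in\Psi(b)$, we have $K(b,\psi)\le(c_\star+o(1))\tilde L$.*
2. *There is a nonempty open set of realizable vectors $b$ on which $K(b,\psi)\ge(c_\star-o(1))\tilde L$ for every $\psi\in\Psi(b)$.*

**Remark 1.** On the open set in part 2, a model with $0.6\tilde L$ atoms reports an empty identified set for large $J$, although the data are generated by a mixed logit.

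**Remark 2.** Part 2 also holds for every compact preference set containing a large enough ball, whose radius depends on $J$. Indeed, take a full-dimensional simplex inside the open set and finite representations of its vertices. Any preference set containing these atoms realizes the whole simplex, and restricting the types cannot lower $K(b,\psi)$. Our upper bounds use the unrestricted preference set.

## 4 Typical support size

A distribution with $K$ atoms has $KJ-1$ parameters, so almost every $b$ requires at least $\tilde L/J$ atoms. Near $\bar\rho$ this count has the right order: Lemma 2 shows that $2^J\sim2\tilde L/J$ atoms suffice there. The next result shows that this is exceptional.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in[0,1)$. Let $\rho$ be uniformly distributed on the random utility polytope, and let $b$ be the observed moments of $(1-\alpha)\rho+\alpha\bar\rho$. For all sufficiently large $J$, the vector $b$ is almost surely realizable and, with probability at least $1-5J^{-1/4}$,*
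$$
K(b,\psi)\ge c\,\tilde L/\sqrt J\qquad\text{for every }\psi\in\Psi(b).
$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $J$, every $Q$ with $Q(\{0\})\ge\alpha>0$ has the same choice probabilities, on all choice sets, as a distribution with at most*
$$
C(\alpha^{-1}+\log J)\,\tilde L/\sqrt J
$$
*atoms.*

**Remark 3.** The data in Theorem 2 are almost surely generated by some $Q$ with $Q(\{0\})\ge\alpha$. For fixed $\alpha\in(0,1)$, the two theorems therefore determine the worst case over such populations up to a factor $\log J$. In particular, adding one percent of indifferent individuals to the populations in part 2 of Theorem 1 reduces the required number of atoms by a factor of order at least $\sqrt J/\log J$.

## 5 Consequences for the EM algorithm

We recall the construction of Scheid et al. (2026, Section 6). Index the observed pairs of a choice set and a choice by $l$, and let $e_l>0$ be the frequency of the choice set $a(l)$. Put $\gamma(1,\beta)=s(\beta,a^\star,y^\star)=1-\gamma(2,\beta)$. For weights and atoms $\theta=(w_1,\dots,w_{K-1},\beta_1,\dots,\beta_K)$, define
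$$
q_\theta(k,l,m)=w_k\,e_l\,s(\beta_k,a(l),y(l))\,\gamma(m,\beta_k).
$$
Let $\mathcal R$ be the set of probability arrays whose $l$-marginal matches the data and whose $m$-marginal is $(\psi,1-\psi)$. The algorithm minimizes
$$
d(\theta)=\min_{r\in\mathcal R}\mathrm{KL}(r\,\|\,q_\theta),
$$
which vanishes exactly when $\theta$ represents $(b,\psi)$.

Call $\theta^\star$ a *regular solution* if it has positive weights and interior atoms, $d(\theta^\star)=0$, and $\nabla^2d(\theta^\star)$ is positive definite. The local convergence theorem of Scheid et al. assumes that a regular solution exists (their Assumptions 10 and 14).

**Corollary 1.** *Every regular solution has $K\le(\tilde L+2)/J$. Consequently, for $b$ as in Theorem 2 and $J$ sufficiently large, with probability at least $1-5J^{-1/4}$ there is no regular solution for any $\psi$, any $K$, and any preference set contained in $\mathbb R^{J-1}$.*

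The corollary does not say that the algorithm diverges. It says that a convergence theory covering most data in this design must allow a singular Hessian.

## 6 Conclusions

In the complete design, the $J-1$ utility parameters of a logit type improve the Carathéodory bound by only a constant factor in the worst case, and by a factor of order at most $\sqrt J$ for typical data. Three questions remain: the value of $c_\star$, whether the logarithm in Theorem 3 is needed, and whether Theorem 2 has the right order when $\alpha=0$.

## A Supporting lemmas

**Flows.** The *cube* on a finite set has the subsets $U$ as vertices, and an edge $(U,j)$ from $U$ to $U\cup\{j\}$ for each $j\notin U$. *Layer* $k$ consists of the edges with $|U|=k-1$. In the cube on $[J]$, layer $k$ has $M_k=J\binom{J-1}{k-1}$ edges, and
$$
M:=\max_kM_k\asymp\sqrt J\,2^J\asymp\tilde L/\sqrt J .
$$
A *flow* is a nonnegative function on edges that is conserved at every vertex other than $\varnothing$ and $[J]$. Its *value* is the outflow at $\varnothing$. Let $\mathcal F$ be the polytope of flows of value one.

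A ranking, read from best to worst, is a path from $\varnothing$ to $[J]$. A distribution over rankings thus induces an element $f\in\mathcal F$, and every element arises in this way. Its choice probabilities $\rho$ satisfy
$$
\rho(a,j)=\sum_{U\cap a=\varnothing}f(U,j),\qquad f(U,j)=\sum_{a\supseteq U^c}(-1)^{|a\cap U|}\rho(a,j),
$$
the second identity being the Möbius inverse of the first. So $\mathcal F$ is linearly isomorphic to the random utility polytope. Its dimension is $J2^{J-1}-2^J+1=\sum_{a\neq\varnothing}(|a|-1)$. Since rankings are limits of logit types, this gives the formula for $\tilde L$.

Write $b(f)$ for the observed moments of $f$. If $b(f')=b(f)$, the second identity shows that, for some $\delta\in[-1,1]^{a^\star}$,
$$
f'(U,j)-f(U,j)=\begin{cases}(-1)^{|a^\star\cap U|}\,\delta_j&\text{if }U\cup a^\star=[J],\\0&\text{otherwise.}\end{cases}\tag{1}
$$

A type $\beta$ generates a Plackett–Luce ranking, obtained by sorting the utilities after adding independent Gumbel shocks. Equivalently, the alternatives are drawn one at a time with MNL probabilities among those remaining. We call the resulting flow $F_\beta$ a *logit flow*. It is strictly positive. The flow $\bar f=F_0$ equals $1/M_k\ge1/M$ on layer $k$.

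**Segments and pieces.** In any cube, fix vertices $U_0\subsetneq\dots\subsetneq U_m$ with $m\ge1$, and a utility vector. Consider the random path that starts at $U_0$ and adds the *blocks* $U_i\setminus U_{i-1}$ in turn, each in Plackett–Luce order. The function giving the probability that each edge is used is a *segment* from $U_0$ to $U_m$, of *height* $|U_m\setminus U_0|$.

A segment is positive on every edge of each subcube between $U_{i-1}$ and $U_i$, and it sums to one on each layer that it crosses. It is *complete* if it runs from $\varnothing$ to $[J]$. A *piece* is a positive multiple of a segment, and the multiplier is its *mass*.

For any nonnegative function $h$ on the edges, not necessarily a flow, let $\kappa(h)$ be the least number of pieces that sum to $h$. It is at most the number of edges. Let $\kappa_n$ be the maximum of $\kappa(h)$ in the cube on $[n]$.

**Lemma 1.** *The segments with given endpoints form a compact set, in which those with a single block are dense. Moreover, $\kappa$ is lower semicontinuous.*

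*Proof.* Given a sequence of single-block segments, pass to a subsequence along which every utility difference converges in $[-\infty,\infty]$. Group the alternatives whose differences stay finite, and order the groups by utility. The subsequence converges to a segment with these groups as blocks. Conversely, every segment is obtained by sending the gaps between its blocks to infinity. This proves the first claim. Each piece in a decomposition of $h$ has mass at most $\|h\|_1$, so the first claim shows that $\{h:\kappa(h)\le K\}$ is closed. ∎

**Lemma 2.** *Let $J$ be sufficiently large. Suppose that $f\in\mathcal F$ is the sum of a nonnegative combination of $K$ complete segments and a flow $r$ of value $v>0$ satisfying $|r-v\bar f|\le\frac12J^{-5}v\bar f$ on every edge. Then $f$ is a mixture of at most $K+2^J$ logit flows.*

*Proof.* By Lemma 1, we can replace the $K$ segments by logit flows so close to them that the new remainder, divided by $v$, is a flow $f_0\in\mathcal F$ with $|f_0-\bar f|\le J^{-5}\bar f$. It suffices to represent $f_0$ with $2^J$ logit flows.

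**Step 1: Coordinates.** Let $\Theta$ be the space of arrays $x=(x^U_j)$, indexed by edges, with $\sum_{j\notin U}x_j^U=0$ for every $U\ne[J]$. Give it the maximum norm. Let $C_V$ restrict a vector to the coordinates in $V^c$ and subtract their mean. Define $\Phi:\mathcal F\to\Theta$ by
$$
(\Phi f')^V=C_V\big(f'(V,\cdot)/\bar f(V,\cdot)\big).
$$
The inflow at $V$ and $(\Phi f')^V$ determine the flow on the edges leaving $V$. So $\Phi$ is injective, by induction on $|V|$. Also $\|\Phi f_0\|\le2J^{-5}$.

**Step 2: A family of mixtures.** Let $x\in\Theta$ with $\|x\|\le J^{-3}$. For $U\ne[J]$, let $G_{U,x}$ be the complete segment that first adds $U$ with equal utilities, and then adds $U^c$ with utilities $\log(1+x^U_j)$. Put
$$
G_x=\sum_{U\ne[J]}\frac{G_{U,x}}{J\binom J{|U|}}\in\mathcal F .
$$
Fix $V\ne[J]$ and put $n=|V|$. Sets $U$ that are not comparable with $V$ contribute nothing to $G_x(V,j)$. By symmetry, the total contribution of the sets $U\supsetneq V$ does not depend on $j$, so $C_V$ removes it.

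For $U\subseteq V$ with $|U|=u$, the path of $G_{U,x}$ visits $V$ with probability $\binom{J-u}{n-u}^{-1}(1+O(J^{-2}))$. It then adds $j$ with probability proportional to $1+x^U_j$. Since $\bar f(V,j)^{-1}=\binom Jn(J-n)$ and $\binom Ju\binom{J-u}{n-u}=\binom Jn\binom nu$, we obtain
$$
(\Phi G_x)^V=\frac1J\sum_{U\subseteq V}\binom n{|U|}^{-1}C_Vx^U+O(J^{-5}).
$$

Define a linear map $A$ on $\Theta$ by $(Ax)^\varnothing=0$ and $(Ax)^V=|V|^{-1}\sum_{i\in V}C_Vx^{V\setminus\{i\}}$. Then $\|A\|\le2$. Moreover, $(A^tx)^V$ is the average of $C_Vx^U$ over the subsets $U\subseteq V$ of size $|V|-t$, and it is zero for $t>|V|$. The main term above is therefore $J^{-1}(I-A)^{-1}x$.

**Step 3: A fixed point.** Replace $G_{U,x}$ by the logit flow with utility $R$ on $U$ and the same utilities on $U^c$. This converges to $G_{U,x}$, uniformly in $x$, as $R\to\infty$. For large $R$, the resulting mixture $\tilde G_x$ satisfies
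$$
\Phi\tilde G_x=J^{-1}(I-A)^{-1}x+\varepsilon(x),
$$
with $\varepsilon$ continuous and $\|\varepsilon(x)\|=O(J^{-5})$. The map $x\mapsto J(I-A)(\Phi f_0-\varepsilon(x))$ has values of norm $O(J^{-4})$. For large $J$, it therefore sends the ball of radius $J^{-3}$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi\tilde G_x=\Phi f_0$, and hence $\tilde G_x=f_0$. ∎

A strictly positive $f\in\mathcal F$ is a positive multiple of $\bar f$ plus a nonnegative combination of paths. Lemma 2 thus recovers, for large $J$, the known fact that the mixed logit flows are exactly the strictly positive ones (see Saito, 2018). The realizable vectors therefore form the interior of the polytope $b(\mathcal F)$.

*Verification of Example 1.* Let $t_j$ be the probability that $j$ precedes $j+1$, with indices modulo $J$. Rankings generate exactly the nonconstant vectors $t\in\{0,1\}^J$. Their convex hull is $\{t\in[0,1]^J:1\le\sum_jt_j\le J-1\}$. The mixed logit vectors form a dense convex subset of this polytope, so they include its interior. In particular, they include $(1/J,\dots,1/J,\psi)$ for $\psi\in(1/J,1)$.

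Suppose that $J-1$ atoms suffice along a sequence $\psi\downarrow1/J$. By Lemma 1, $(1/J,\dots,1/J)$ is then generated by at most $J-1$ complete segments. Every ranking in these segments must have $\sum_jt_j=1$, and so gives a unit vector. The rankings of a segment are connected by adjacent transpositions, each of which changes at most one coordinate of $t$. Hence each segment gives a single unit vector. All $J$ unit vectors are needed, a contradiction. ∎

## B Proofs for the worst-case support size

**Lemma 3.** *The sequence $\kappa_n/(n2^{n-1})$ converges to its infimum $c_\star$, and $c_\star\le3/4$.*

*Proof.* The edges of the cube on $[m+n]$ split into $2^n$ cubes of dimension $m$ and $2^m$ cubes of dimension $n$. Hence $\kappa_{m+n}\le2^n\kappa_m+2^m\kappa_n$. So $\kappa_n/2^{n-1}$ is subadditive, and Fekete's lemma gives the first claim.

The cube on $[2]$ is a square with two sides of two edges each. Assign to both edges of each side the minimum of $h$ on that side. The result is zero or a piece, and subtracting it from $h$ leaves at most two nonzero edges. Thus $\kappa_2\le3$. ∎

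**Lemma 4.** *We have $c_\star\ge\sum_{i\ge1}2^{-i}(2^i-1)^{-1}$.*

*Proof.* In the cube on $[n]$, let $N_i$ be the union of the layers whose index is an odd multiple of $2^{i-1}$. Starting from $h_0=0$, we construct for each $i$ with $2^{i-1}\le n$ a function $h_i$ supported on $N_1\cup\dots\cup N_i$ such that
$$
\kappa(h_i)\ge\kappa(h_{i-1})+\frac{|N_i|}{p},\qquad p=2^i-1.\tag{2}
$$

Once its starting vertex and blocks are fixed, a piece of height at most $p$ depends smoothly on at most $p$ parameters: its mass and $p-1$ utility differences. Consider all sums of fewer than $|N_i|/p$ such pieces, restricted to $N_i$. They form a cone of Lebesgue measure zero in $\mathbb R^{N_i}$. Choose a positive vector $u\in\mathbb R^{N_i}$ outside this cone, and set $h_i=h_{i-1}+\varepsilon u$ with $\varepsilon>0$.

Take a minimal decomposition of $h_i$. Since $h_i$ vanishes on the layers with index divisible by $2^i$, every piece has height at most $p$. By the choice of $u$, at least $|N_i|/p$ pieces meet $N_i$. Each of these places its whole mass on a layer in $N_i$, so their total mass is at most $\varepsilon\|u\|_1$.

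The remaining pieces therefore sum to a function within $\varepsilon\|u\|_1$ of $h_{i-1}$ on every edge. For small $\varepsilon$, lower semicontinuity shows that there are at least $\kappa(h_{i-1})$ of them. This proves (2).

The layer of a uniformly chosen edge has law $1+\mathrm{Bin}(n-1,1/2)$, which becomes equidistributed modulo $2^i$ as $n\to\infty$. Hence $|N_i|/(n2^{n-1})\to2^{-i}$. Sum (2) over $i\le i_0$, let $n\to\infty$, and then let $i_0\to\infty$. ∎

The functions $h_i$ are not flows. The next lemma lets us embed them in a flow in such a way that no type can serve two pieces.

**Lemma 5.** *For every $\eta\in(0,1/2)$ there are a finite set $Z$, of size $z$, and disjoint families $\mathcal I,\mathcal A,\mathcal O$ of subsets of $Z$ such that:*

1. *$|\mathcal A|\ge(1-\eta)2^z$;*
2. *$\mathcal I$ contains all sets of size at most $2$, and $\mathcal O$ contains all sets of size at least $z-2$;*
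3. *every $S\in\mathcal A$ lies on a path from $\varnothing$ to $Z$ whose earlier vertices are in $\mathcal I$ and whose later vertices are in $\mathcal O$.*

*Proof.* Fix an integer $q\ge4/\eta$ and let $Z=(\mathbb Z/q\mathbb Z)\times[m]$. Call the first coordinate of an element its label, and let $\chi(S)$ be the sum of the labels in $S$. Let $r_-$ and $r_+$ be two least frequent values of $\chi$. Together they account for at most a fraction $2/q\le\eta/2$ of all subsets.

Define the band as the family of sets with $\big||S|-z/2\big|\le m/8$. Let $\mathcal I$ consist of the sets below the band and the sets in the band with $\chi=r_-$. Let $\mathcal O$ consist of the sets above the band and the sets in the band with $\chi=r_+$. Let $\mathcal A$ consist of the remaining sets in the band that contain between $m/3$ and $2m/3$ elements of every label. For large $m$, property 2 is immediate and property 1 follows from the law of large numbers.

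Given $S\in\mathcal A$, remove an element with the nonzero label $\chi(S)-r_-$, and then remove the elements with label $0$ one at a time. Each set obtained has $\chi=r_-$ and is not above the band, so it lies in $\mathcal I$. The last one is below the band, because $m/3>m/4$, and we continue to $\varnothing$ arbitrarily. The path from $S$ to $Z$ is built in the same way, by adding an element with label $r_+-\chi(S)$ and then the missing elements with label $0$. ∎

### Proof of Theorem 1

The bounds on $c_\star$ are Lemmas 3 and 4.

**Step 1: The upper bound.** Let $Q$ generate $(b,\psi)$, and let $f$ be its flow. Choose $v>0$ with $f\ge v\bar f$, and write $f-v\bar f$ as a sum of at most $\kappa_J$ pieces. Regard each piece as a single arc between its endpoints, carrying its mass. A piece is conserved at all other vertices, so these arcs carry a flow from $\varnothing$ to $[J]$ in an acyclic multigraph.

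Repeatedly subtracting a path that exhausts an arc decomposes this flow into at most $\kappa_J$ paths. Along each path, the segments concatenate to a complete segment. Lemma 2 now gives
$$
K(b,\psi)\le\kappa_J+2^J=(c_\star+o(1))\tilde L .
$$

**Step 2: Construction of the data.** Fix $\eta$, take the families of Lemma 5, and choose one path as in property 3 for each $S\in\mathcal A$. Let $J\ge2z+1$. Identify $Z$ with a subset of $[J]$ that is either disjoint from $a^\star$ or a proper subset of $a^\star$. One of the two is always possible. Put $Y=[J]\setminus Z$.

For $S\subseteq Z$, call *copy $S$* the set of edges $(S\cup W,j)$ with $W\subseteq Y$ and $j\in Y\setminus W$. It is a copy of the cube on $Y$. Let $G$ be the graph consisting of

- the copies $S$ with $S\in\mathcal A\cup\{\varnothing,Z\}$, and
- the edges $(S\cup W,i)$, with $W\subseteq Y$ and $i\in Z$, for which $(S,i)$ lies on a chosen path.

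Take $h$ on the cube on $Y$ with $\kappa(h)=\kappa_{J-z}$. For each $S\in\mathcal A$ and each edge $(W,j)$ of that cube, give mass $h(W,j)$ to the following ranking. List $W$, then $S$ along its chosen path, then $j$, then $Z\setminus S$ along the same path, and then the rest of $Y$. After normalization, we obtain $f\in\mathcal F$. It is supported on $G$, and its restriction to each copy $S\in\mathcal A$ is a positive multiple of $h$.

**Step 3: The unobserved choice set.** Let $f'\in\mathcal F$ satisfy $b(f')=b(f)$. We claim that $f'$ is supported on $G$ and agrees with $f$ on the copies in $\mathcal A$.

If $Z\cap a^\star=\varnothing$, then by (1) the two flows differ only on copy $Z$, and the claim follows.

Otherwise $Z\subsetneq a^\star$. Put $D=[J]\setminus a^\star\subseteq Y$. For each $j\in a^\star$ we exhibit two edges outside $G$ on which (1) equals $\delta_j$ and $-\delta_j$.

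- If $j\in Y$, take $(S\cup D,j)$ with $S\subseteq Z$ of size $1$ and of size $2$.
- If $j\in Z$, then $|\mathcal A|>2^{z-1}$ gives a set $S\not\ni j$ such that both $S$ and $S\cup\{j\}$ lie in $\mathcal A$. Take $(S\cup D,j)$ and $(S\cup D\cup\{i\},j)$, with $i\in a^\star\cap Y$.

On these edges $f=0$ and $f'\ge0$. Hence $\delta=0$ and $f'=f$.

**Step 4: Counting components.** Write $f'$ as a mixture of complete segments with positive weights. Each is supported on $G$.

No block of such a segment meets both $Y$ and $Z$. Otherwise $G$ would contain a square with one direction in each. Two consecutive vertices of a chosen path would then lie in $\mathcal A\cup\{\varnothing,Z\}$, which properties 2 and 3 exclude.

Next, a chosen path leads from $\mathcal A\cup\mathcal O$ only into $\mathcal O$. So a path in $G$ visits at most one copy in $\mathcal A$. All paths of a segment traverse a given block contained in $Y$ within the same copy. Therefore each segment meets at most one copy in $\mathcal A$. Its restriction to that copy is a run of consecutive blocks, and hence a segment of the cube on $Y$.

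Each copy in $\mathcal A$ requires $\kappa(h)$ pieces. By Lemma 3, the number of segments is thus at least
$$
K_0=|\mathcal A|\,\kappa_{J-z}\ge(1-\eta)\,c_\star\,(J-z)2^{J-1}.
$$

**Step 5: An open set.** By Lemma 1, the observed moments of mixtures of fewer than $K_0$ complete segments form a compact set. By Steps 3 and 4, it does not contain $b(f)$. Since $b(f)\in b(\mathcal F)$, its complement meets the interior of $b(\mathcal F)$ in a nonempty open set. Every $b$ in this set is realizable and requires at least $K_0$ atoms. As $\eta$ is arbitrary and $z$ depends only on $\eta$, part 2 follows. ∎

## C Proofs for the typical support size

Let $H=\lfloor\sqrt J\rfloor$, $k_0=\lfloor J/2\rfloor$ and $k_1=k_0+H-1$. Call the layers $k_0,\dots,k_1$ *central*, and define the seminorm
$$
\|h\|_*=\frac1H\sum_{e\text{ in a central layer}}|h(e)| .
$$

**Lemma 6.** *The mixtures of at most $K$ logit flows can be covered by $\exp\{O(KH\log J+2^J)\}$ balls of radius $O(J^{-1/2}\log^2J)$ for $\|\cdot\|_*$.*

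*Proof.* Put $\Gamma=4\log J$ and $p=\lceil10\log J\rceil$. Say that a Plackett–Luce ranking has an *upset* if some alternative precedes one whose utility is larger by at least $\Gamma$. By a union bound, this has probability at most $J^{-2}$.

**Step 1: A net for one type.** Consider $n\le J$ given alternatives, sorted by utility. Cap the gaps between consecutive utilities at $\Gamma$. With the same Gumbel shocks, the ranking is unchanged unless one of the two models has an upset. Next, round the gaps to multiples of $J^{-3}$. This moves each utility by at most $J^{-2}$, and changes the probability of each ranking by a factor $1+O(1/J)$. Hence the Plackett–Luce laws on these alternatives have an $O(1/J)$-net in total variation of size $J^{O(n)}$.

**Step 2: Three kinds of layers.** Fix a type and relabel the alternatives so that $\beta_1\ge\dots\ge\beta_J$. Call a central layer $k$

- *inner* if $\beta_{k_0}-\beta_k\ge\Gamma$ and $\beta_k-\beta_{k_1}\ge\Gamma$;
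- *flat* if it is not inner and $\beta_{k-p+1}-\beta_{k+p}\le1$;
- *exceptional* otherwise.

The central layers that are not inner are covered by two intervals, on each of which $\beta_k$ varies by less than $\Gamma$. In such an interval, discard the $p$ indices at each end. The sum of $\beta_{k-p+1}-\beta_{k+p}$ over the remaining indices is at most $2p\Gamma$. So there are $O(p\Gamma)=O(\log^2J)$ exceptional layers.

Let $k$ be inner, and suppose that there is no upset. Every alternative $i<k_0$ precedes all alternatives $j\ge k$, so it is among the first $k-1$ positions. Every alternative $i>k_1$ follows all alternatives $j\le k$, so it comes after position $k$. The $k$th edge of the ranking is then determined by the relative order of $k_0,\dots,k_1$. Thus, on layer $k$, $F_\beta$ is within $2J^{-2}$ in $\ell_1$ of the single-block segment from $[k_0-1]$ to $[k_1]$.

Let $k$ be flat. Exchanging two alternatives so that the one with higher utility comes first does not decrease the probability of a ranking. Hence $[k]$ is a most likely set of first $k$ alternatives. For it to occur, the alternatives $k-p+1,\dots,k$ must all precede $k+1,\dots,k+p$. Each of the first $p$ draws among these $2p$ alternatives stays in the first group with probability at most $1/(1+\exp(-1))$. So on layer $k$,
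$$
F_\beta(e)\le(1+\exp(-1))^{-p}\le J^{-3}.\tag{3}
$$

**Step 3: Covering the three parts.** Let $f=\sum_{i=1}^Kw_iF_{\beta^{(i)}}$. Split each term according to its own classification of the layers. On the central layers this gives $f=f^{\rm in}+f^{\rm flat}+f^{\rm exc}$, with $\|f^{\rm exc}\|_*=O(H^{-1}\log^2J)$.

Up to an error $O(1/J)$, the inner part of a type is specified by the starting vertex of its segment and by one of $J^{O(H)}$ descriptions. A description lists the $H$ alternatives of the block, a point of the net from Step 1, and the set of inner layers. Order the terms by starting vertex. There are at most $2^{K+2^J}$ multisets of $K$ starting vertices. Rounding the weights down to multiples of $1/(JK)$ costs at most $1/J$ and leaves at most $\binom{JK+K}K=J^{O(K)}$ weight vectors. So $f^{\rm in}$ lies within $O(1/J)$ of one of $\exp\{O(KH\log J+2^J)\}$ points.

For $f^{\rm flat}$ we use Maurey's argument. Draw $R=\lceil M/J^2\rceil$ independent indices with law $w$, and average the corresponding flat parts. By (3), each has squared $\ell_2$ norm at most $J^{-3}$ on every layer. By the Cauchy–Schwarz inequality, the expected $\ell_1$ error on a layer is at most $(MJ^{-3}/R)^{1/2}\le J^{-1/2}$. Some draw therefore approximates $f^{\rm flat}$ within $J^{-1/2}$ in $\|\cdot\|_*$. Each drawn term is specified, up to $O(1/J)$, by a net point for all $J$ alternatives and a set of layers. This gives $J^{O(JR)}=\exp\{O(2^J)\}$ possibilities.

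Adding the three parts proves the lemma. ∎

### Proof of Theorem 2

Let $f$ be the flow of $\rho$. It is uniform on $\mathcal F$ and almost surely positive, so $b$ is almost surely realizable.

**Step 1: Reduction to a net.** Suppose that $K$ atoms generate $b$. Then $(1-\alpha)f+\alpha\bar f$ differs from a mixture of $K$ logit flows by a function of the form (1). Rounding $\delta$ to multiples of $1/(JM)$ costs at most $1/J$ in $\|\cdot\|_*$ and leaves $\exp\{O(J^2)\}$ possibilities. By Lemma 6, $f$ is then within
$$
\varepsilon=O\big((1-\alpha)^{-1}J^{-1/2}\log^2J\big)
$$
of a deterministic set $\mathcal N$ with $\log|\mathcal N|\le C_1(KH\log J+2^J)$, where $C_1$ is absolute.

**Step 2: Independent coordinates.** Consider all squares with directions $\{2i-1,2i\}$, for some $i$, whose two layers are central. They are edge-disjoint, and their number is
$$
m=\lfloor J/2\rfloor\sum_{k=k_0}^{k_1-1}\binom{J-2}{k-1}\asymp J2^J\asymp HM .
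$$
Adding a constant on one side of a square and subtracting it on the other preserves conservation. Condition on $f$ modulo the linear span of these $m$ moves. Since the squares are edge-disjoint, the conditional law is uniform on a box.

Fix an edge $e_\sigma$ in each square $\sigma$. The values $f(e_\sigma)$ are conditionally independent and uniform on intervals of lengths $\ell_\sigma$. Here $\ell_\sigma$ is the sum of the minima of $f$ on the two sides of $\sigma$, which the moves leave unchanged.

**Step 3: Most intervals are long.** Relabeling the alternatives acts transitively on each layer, so the centroid of $\mathcal F$ is $\bar f$. We use two standard facts about the uniform law on a convex body. The survival function of a linear functional is log-concave (Prékopa, 1973), and its value at the mean is at least $\exp(-1)$ (Grünbaum, 1960). Since $f(e)\ge0$ and $\bar f(e)\ge1/M$, they give
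$$
\mathbb P\{f(e)<\tau/M\}\le1-\exp(-\tau)\le\tau\qquad(0\le\tau\le1).
$$
Take $\tau=J^{-1/4}$, and call $\sigma$ *long* if $\ell_\sigma\ge\tau/M$. Each square fails to be long with probability at most $2\tau$. By Markov's inequality, the event $E$ that at least $m/2$ squares are long has probability at least $1-4\tau$. This event is determined by the conditioning.

**Step 4: Union bound.** Fix $y\in\mathcal N$ and work on $E$. If $\|f-y\|_*\le\varepsilon$, then
$$
|f(e_\sigma)-y(e_\sigma)|\le4\varepsilon H/m
$$
for all but at most $m/4$ squares, and hence for at least $m/4$ long squares. For a given long square, this has conditional probability at most $8\varepsilon HM/(m\tau)$, which is below $J^{-1/5}$ for large $J$. Therefore
$$
\mathbb P\{E\text{ and }\|f-y\|_*\le\varepsilon\}\le2^mJ^{-m/20}.
$$
Take $K=\lfloor m/(40C_1H)\rfloor\asymp\tilde L/\sqrt J$, and sum over $y\in\mathcal N$. The probability that $K$ atoms generate $b$ is at most
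$$
4\tau+\exp(C_12^J)\,2^mJ^{-m/40}\le5J^{-1/4}
$$
for large $J$. ∎

### Proof of Theorem 3

By the integrality theorem for network flows, a flow of integer value can be rounded, up or down on each edge, to an integer flow of the same value. Consequently, for any positive integer $N$, a flow of value $v$ is within $v/N$ on every edge of a sum of $N$ paths, each of mass $v/N$.

Suppose that a flow $r$ has value $v$ and satisfies $r\ge v'\bar f$, where $0<v'<v$. Approximate $r-v'\bar f$ in this way with $N=\lceil2Mv/v'\rceil$, and subtract the $N$ paths from $r$. The remainder $r'$ has value $v'$ and satisfies
$$
|r'-v'\bar f|\le\frac{v'}{2M}\le\frac{v'}2\bar f.\tag{4}
$$
In particular $r'\ge(v'/2)\bar f$. So the operation can be repeated, halving the value each time at a cost of $4M$ paths.

Let $f$ be the flow of $Q$, so that $f\ge\alpha\bar f$. Start from $r=f-(\alpha/2)\bar f$ with $v'=\alpha/4$, which costs $O(M/\alpha)$ paths. After $O(\log J)$ halvings, the remainder $r'$ has value $v'\le\alpha J^{-5}/2$. Then $f$ is the sum of $O(M(\alpha^{-1}+\log J))$ weighted paths and the flow $r'+(\alpha/2)\bar f$. By (4), this last flow satisfies the hypothesis of Lemma 2. The lemma adds $2^J=O(M)$ atoms, and $M\asymp\tilde L/\sqrt J$ completes the proof. ∎

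## D Proof of the result on the EM algorithm

*Proof of Corollary 1.* Let $\theta^\star$ be a regular solution. The map from $\theta\in\mathbb R^{KJ-1}$ to the implied moments and target takes values in $\mathbb R^{\tilde L+1}$. If $KJ-1>\tilde L+1$, its Jacobian at $\theta^\star$ annihilates some $u\ne0$.

The marginals of $q_\theta$ are affine functions of these moments and the target. So $q_{\theta^\star+tu}$ violates the linear equations defining $\mathcal R$ by $O(t^2)$. Its orthogonal projection $r_t$ onto their solution space is thus at distance $O(t^2)$ from it. Since $q_{\theta^\star}$ is strictly positive, $r_t\in\mathcal R$ for small $t$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$
0\le d(\theta^\star+tu)\le\mathrm{KL}(r_t\,\|\,q_{\theta^\star+tu})=O(t^4).
$$
Hence $u^\top\nabla^2d(\theta^\star)u=0$, a contradiction. Therefore $K\le(\tilde L+2)/J$.

A regular solution represents $b$ exactly, and $(\tilde L+2)/J<c\tilde L/\sqrt J$ for large $J$. The second claim follows from Theorem 2. ∎
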